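# Causal Graph Justifications of Positive Logic Programs: A Direct Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cabalar, Fandinno and Fink showed that, for a positive, completely labelled logic program, the maximal causal graphs that the least model assigns to an atom are the graphs of its non-redundant proofs. We give a short, self-contained proof of this theorem. It writes down the least model and verifies it by one induction, using the fact that the graph of a proof does not change when its last rule is applied again. No fixpoint iteration, lattice theory or product of graphs is needed. The argument covers infinite programs with finite rule bodies, and also allows labels to be repeated or omitted. As a by-product, when a positive program has finitely many distinct head atoms, their number bounds the iterations that the direct consequences operator needs to reach the least model.

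## 1 Introduction

An atom belongs to the least model of a positive logic program exactly when it has a derivation, but the model does not record what the derivations are. The causal semantics of Cabalar, Fandinno and Fink (2014), henceforth CFF, retains part of this information. Its truth values are sets of graphs, whose vertices name rules and whose edges show which rules feed into which. Models are defined by inequalities between these values, with no reference to derivations. It therefore has to be shown that the graphs in the least model describe actual proofs. A small scenario shows what is expected.

**Example 1.** Two detectors, $a$ and $b$, report smoke in a building. On any such report, device $c$ rings a bell and device $d$ calls the warden. Regulation $e$ orders everyone to leave once there is smoke, the bell has rung and the call has been made. □

Adapting a program of Cabalar and Fandinno (2016, Section 5), we represent this as program $P_1$:

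$$
\begin{array}{lll}
a:\ smoke \qquad & c:\ bell \leftarrow smoke \qquad & e:\ leave \leftarrow smoke,\ bell,\ call\\
b:\ smoke & d:\ call \leftarrow smoke &
\end{array}
$$

The bell and the call can each be traced to either detector, which suggests four justifications for $leave$. A proof that traces both to $a$, but uses $b$ for the first premise of $e$, involves an unnecessary detector and should not give a fifth.

The main theorem of CFF (their Theorem 3) confirms this in general: for positive, completely labelled programs, the maximal graphs in the least model are precisely the graphs of non-redundant proofs. Their proof translates programs into annotated logic programming and then analyses the iterates of a fixpoint operator. This paper makes two contributions.

- We prove the theorem directly from the definitions, together with the existence of the least model. The proof applies to every positive program with finite rule bodies, however it is labelled (Section 3).
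- We derive the fixpoint theorem of CFF (their Theorem 2) as a consequence, whereas they use it as a prerequisite. The bound on the number of iterations improves from the number of rules to the number of distinct head atoms, when the latter is finite (Section 4).

Section 2 recalls the definitions. The complete proof of the main theorem is in Appendix A.1.

## 2 Causal graphs and values

The notions in this section are those of CFF. Fix a set $Lb$ of labels. All graphs are directed and have their vertices in $Lb$. We write $H\subseteq G$, and say that $G$ *contains* $H$, when $H$ is a subgraph of $G$. The reflexive and transitive closure of $G$, on its own vertices, is $G^*$.

**Definition 1 (Causal graph).** A graph $G$ is *causal* if $G=G^*$. Causal graphs are ordered by reverse inclusion: $G\le H$ means $G\supseteq H$. The *application* $G\cdot H$ is obtained by adding to $G\cup H$ an edge from every vertex of $G$ to every vertex of $H$, and then taking the closure. □

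Thus "maximal", which always refers to $\le$, means minimal under $\subseteq$. A causal graph that contains $H$ also contains $H^*$.

A label $l$ stands for the causal graph whose only vertex is $l$, and $1$ stands for the empty graph. In particular, $G\cdot 1=G$ for every causal graph $G$. For a set $S$ of causal graphs, let

$$
{\downarrow}S=\{\,G \text{ causal} \mid G\supseteq H \text{ for some } H\in S\,\}.
$$

**Definition 2 (Causal value).** A *causal value* is a set $U$ of causal graphs with $U={\downarrow}U$. Values are ordered by inclusion. Their *sum* is union and their *product* $*$ is intersection, the empty product being the set of all causal graphs. Their *application* is

$$
U\cdot W={\downarrow}\{G\cdot H\mid G\in U,\ H\in W\}. \qquad \square
$$

When used as a value, $t\in Lb\cup\{1\}$ stands for ${\downarrow}\{t\}$. Since $H\supseteq t$ implies $G\cdot H\supseteq G\cdot t$, we have

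$$
U\cdot t={\downarrow}\{\,G\cdot t\mid G\in U\,\}. \tag{1}
$$

## 3 Positive programs and their proofs

A *positive program* $P$ is a finite or infinite set of rules

$$
t:\ p\leftarrow q_1,\dots,q_n \tag{2}
$$

where $t\in Lb\cup\{1\}$, the head $p$ is an atom, and the body $\{q_1,\dots,q_n\}$ is a finite, possibly empty, set of atoms. A rule is *labelled* if $t\ne1$. A program is *completely labelled* if all its rules are labelled and no two share a label. An *interpretation* maps atoms to causal values, and interpretations are ordered pointwise.

**Definition 3 (Causal model).** An interpretation $I$ is a *model* of $P$ if every rule (2) of $P$ satisfies

$$
\big(I(q_1)*\dots*I(q_n)\big)\cdot t\subseteq I(p). \qquad \square
$$

By (1), and because $I(p)={\downarrow}I(p)$, this inclusion says exactly that, for every causal graph $G$,

$$
G\in I(q_i)\ \text{ for all } i \quad\Longrightarrow\quad G\cdot t\in I(p). \tag{3}
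$$

**Definition 4 (Proof).** If $R\in P$ is a rule (2) and $\pi_i$ is a proof of $q_i$ for $i=1,\dots,n$, then $R(\pi_1,\dots,\pi_n)$ is a *proof* of $p$. We view it as a finite tree with rule $R$ at the root and immediate subtrees $\pi_1,\dots,\pi_n$. □

**Definition 5 (Graph of a proof).** The graph $G_\pi$ has the labels occurring in $\pi$ as its vertices. Its edges go from the label of each labelled node to the label of that node's nearest labelled proper ancestor, if there is one. We put $graph(\pi)=G_\pi^*$. A proof $\pi$ of $p$ is *redundant* if some proof $\pi'$ of $p$ has $graph(\pi')\subsetneq graph(\pi)$. □

CFF define these notions for completely labelled programs, where the nearest labelled ancestor is simply the parent. On two details we follow the usage in their proofs, since the theorem would fail under the literal wording of their main text. First, a proof consisting of a single fact $l:p$ has graph $l$, not the empty graph. Second, the inclusion in the definition of redundancy is strict (see Example 2).

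The least model can now be written down.

**Theorem 1.** *Every positive program $P$ has a least model, namely*

$$
J(p)={\downarrow}\{\,graph(\pi)\mid \pi \text{ is a proof of } p\,\}. \qquad \square
$$

The main point of the proof is the choice of $G$ in (3). To show that $graph(\pi)$ belongs to every model, we use $graph(\pi)$ itself for all the body atoms of the last rule. This graph is large enough to justify each of them, and applying the rule adds nothing to it. So it never has to be assembled from the graphs of the subproofs.

Taking maximal elements gives the main theorem. For completely labelled programs, the following is Theorem 3 of CFF.

**Theorem 2.** *Let $J$ be the least model of a positive program, and let $p$ be an atom. A causal graph is maximal in $J(p)$ if and only if it is the graph of a non-redundant proof of $p$.* □

**Example 2 (Ex. 1 continued).** Atom $leave$ has eight proofs $\pi_{xyz}=e(x,c(y),d(z))$, with $x,y,z\in\{a,b\}$. Let $G_{yz}$ be the closure of the union of the paths $y\to c\to e$ and $z\to d\to e$. The graph of $\pi_{xyz}$ equals $G_{yz}$ if $x\in\{y,z\}$, and strictly contains it otherwise. The four graphs $G_{yz}$ are pairwise incomparable, as their edges into $c$ and $d$ show. They are therefore the maximal elements of $J(leave)$.

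The distinct proofs $\pi_{aab}$ and $\pi_{bab}$ both have graph $G_{ab}$. With a non-strict inclusion in Definition 5, each would make the other redundant, and $G_{ab}$ would be the graph of no non-redundant proof. □

## 4 Direct consequences

Although the results above do not depend on iteration, the least model can be computed that way. CFF use the following version of the operator of van Emden and Kowalski (1976).

**Definition 6 (Direct consequences).** For a positive program $P$, an interpretation $I$ and an atom $p$, let

$$
T_P(I)(p)=\bigcup\big\{\,\big(I(q_1)*\dots*I(q_n)\big)\cdot t \ \big|\ (t:p\leftarrow q_1,\dots,q_n)\in P\,\big\}. \qquad \square
$$

We write $T_P{\uparrow}k$ for the $k$-th iterate of $T_P$ on the interpretation that maps every atom to $\emptyset$, and $T_P{\uparrow}\omega$ for the pointwise union of these iterates. The *height* of a proof is the largest number of nodes on a path from a leaf to the root.

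**Theorem 3.** *Let $P$ be a positive program with least model $J$.*

1. *For every integer $k\ge0$ and every atom $p$,*
$$(T_P{\uparrow}k)(p)={\downarrow}\{\,graph(\pi)\mid\pi\text{ is a proof of }p\text{ of height at most }k\,\}.$$
2. *$J=T_P{\uparrow}\omega$, and $J$ is the least fixpoint of $T_P$.*
3. *If $P$ has a finite number $h$ of distinct head atoms, then $J=T_P{\uparrow}k$ for all $k\ge h$.* □

A program has at most as many head atoms as rules, so this includes Theorem 2 of CFF.

## 5 Related Work

The proof in CFF first obtains the least model as $T_P{\uparrow}\omega$, through a translation into the annotated programs of Kifer and Subrahmanian (1992). It then uses six further lemmas. Two expand the iterates by distributivity, one describes their maximal elements, and two pass between iterates and proofs. The remaining one is the decomposition

$$
graph(\pi)=\big(graph(\pi_1)*\dots*graph(\pi_n)\big)\cdot t, \tag{4}
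$$

where the product of graphs is the closure of their union. Their proof of (4) already uses the fact that every vertex of $graph(\pi)$ has an edge to the label of the root. We use the same fact in Lemma 1(b).

Describing a least solution through derivation trees is a classical idea, and we do not claim it. It appears in Mezei and Wright (1967) for equations over algebras, in Green et al. (2007) for Datalog provenance, and in Esparza et al. (2011) for equations over semirings. The closest statement to Theorem 1 is Theorem 3 of Cabalar and Fandinno (2013), which expresses the least model as a sum over proof trees in an earlier algebra based on chains of labels.

That general method could also be adapted to causal graphs. One would check that product and application distribute over sums, and deduce that the least solution is the sum of the values of the trees. One would then check that ${\downarrow}$ preserves both operations, and prove (4) to identify the value of a tree with its graph. In our proof, equation (1) and Lemma 1 replace all of these steps, because a single graph serves for every body atom.

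The pruning argument for Theorem 3(3) is the standard one for absorptive semirings; see Bourgaux et al. (2022, Proposition 12) and Fan et al. (2025, Proposition 2.4).

Later work extends the causal semantics to disjunction and to enablers and inhibitors (Cabalar and Fandinno 2016; 2017). We know of no published proof of the correspondence other than that of CFF, although we have not been able to consult the thesis of Fandinno (2015).

## 6 Conclusions

For positive programs, the correspondence between maximal causal graphs and non-redundant proofs follows from two elementary properties of the graph of a proof. One shows that proofs generate a model, and the other shows that this model is the least. Maximality enters only in the last step, and uniqueness of labels is never used. CFF define a causal stable model of a program with default negation as the least model of its reduct. Theorems 1 and 2 therefore describe these models too, in terms of proofs from the reduct.

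## Appendix A. Proofs

Throughout, facts are covered by the case $n=0$.

### A.1 Positive programs and their proofs

**Lemma 1.** *Let $\pi=R(\pi_1,\dots,\pi_n)$ be a proof, where $R$ has the form (2).*

*(a) If a causal graph $G$ contains every $graph(\pi_i)$, then $G\cdot t$ contains $graph(\pi)$.*

*(b) The graph $G=graph(\pi)$ contains every $graph(\pi_i)$ and satisfies $G\cdot t=G$.*

*Proof.* If $t=1$, then $G_\pi$ is the union of the $G_{\pi_i}$. If $t$ is a label, then $G_\pi$ consists of that union, the vertex $t$, and some edges from vertices of the union to $t$.

(a) In both cases $G_\pi\subseteq G\cdot t$. Since $G\cdot t$ is causal, it contains $G_\pi^*$.

(b) The first claim follows from $G_{\pi_i}\subseteq G_\pi$. The second is trivial for $t=1$. If $t$ is a label, walking from any labelled node to the root traces a path in $G_\pi$ from the label of that node to $t$. So $G$ already has the vertex $t$ and an edge from each of its vertices to $t$, which gives $G\cdot t=G$. □

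*Proof of Theorem 1.* To see that $J$ is a model, we check (3). Let $R\in P$ be a rule (2), and let $G$ be a causal graph with $G\in J(q_i)$ for all $i$. Choose proofs $\pi_i$ of $q_i$ with $graph(\pi_i)\subseteq G$. By Lemma 1(a), $G\cdot t$ contains the graph of the proof $R(\pi_1,\dots,\pi_n)$ of $p$. Hence $G\cdot t\in J(p)$.

Now let $I$ be any model. We show by induction on proofs that $G=graph(\pi)$ belongs to $I(p)$ whenever $\pi=R(\pi_1,\dots,\pi_n)$ is a proof of $p$. The induction hypothesis gives $graph(\pi_i)\in I(q_i)$ for all $i$. By Lemma 1(b), $G$ contains these graphs, so $G\in I(q_i)$ for all $i$. Then (3) and Lemma 1(b) give

$$
G=G\cdot t\in I(p).
$$

Since $I(p)={\downarrow}I(p)$, we conclude that $J(p)\subseteq I(p)$ for every atom $p$. □

*Proof of Theorem 2.* Let $S$ be the set of graphs of proofs of $p$. Its $\subseteq$-minimal members are, by definition, the graphs of the non-redundant proofs of $p$. As $J(p)={\downarrow}S$, it suffices to show that $S$ and ${\downarrow}S$ have the same $\subseteq$-minimal members.

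A minimal member of ${\downarrow}S$ contains a member of $S\subseteq{\downarrow}S$, so it equals that member and is minimal in $S$. Conversely, let $G$ be minimal in $S$, and let $H\in{\downarrow}S$ with $H\subseteq G$. Some $H'\in S$ satisfies $H'\subseteq H\subseteq G$, so $H'=H=G$. □

### A.2 Direct consequences

*Proof of Theorem 3.* Let $J_k(p)$ denote the right-hand side in part 1.

*Part 1.* No proof has height $0$, so $J_0(p)=\emptyset$. It remains to show that $T_P(J_k)=J_{k+1}$. By (1),

$$
T_P(J_k)(p)={\downarrow}\{\,G\cdot t\mid (t:p\leftarrow q_1,\dots,q_n)\in P,\ \ G\in J_k(q_1)*\dots*J_k(q_n)\,\}.
$$

By Lemma 1(a), each such $G\cdot t$ contains the graph of a proof of $p$ of height at most $k+1$. By Lemma 1(b), the graph of each such proof is itself one of these $G\cdot t$. Hence $T_P(J_k)(p)=J_{k+1}(p)$.

*Part 2.* Every proof has finite height, so part 1 and Theorem 1 give $J=T_P{\uparrow}\omega$. The operator $T_P$ is monotone, and the models of $P$ are exactly the interpretations $I$ with $T_P(I)\le I$. From $T_P(J)\le J$ we get $T_P(T_P(J))\le T_P(J)$. So $T_P(J)$ is a model, and $J\le T_P(J)$. Thus $J$ is a fixpoint. It is the least one because every fixpoint is a model.

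*Part 3.* Let $\pi$ be a proof of $p$. Suppose that a node $v$ and a proper descendant $u$ of $v$ carry rules with the same head. Replacing the subtree at $v$ by the subtree at $u$ gives a proof $\pi'$ of $p$ with fewer nodes.

Every node of $\pi'$ is a node of $\pi$, and its ancestors in $\pi'$ are among its ancestors in $\pi$. Each vertex of $G_{\pi'}$ is therefore a vertex of $G_\pi$, and each edge of $G_{\pi'}$ corresponds to a path in $G_\pi$. So $graph(\pi')\subseteq graph(\pi)$.

Repeating this step, we reach a proof of $p$ whose graph is contained in $graph(\pi)$ and in which no head occurs twice on a path from a leaf to the root. Its height is at most $h$. Hence $J\le J_h\le J_k\le J$ for all $k\ge h$, and part 1 completes the proof. □
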